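# A direct proof that pure stationary equilibria of consensus stopping games form an independence system

Claude

*Autonomous unpublished manuscript*

**Abstract** A consensus stopping game ends only when all of its players agree to end it. For discounted games with finitely many states and at least two players, Dehghanian, Kurt and Schaefer showed that the stopping sets of pure stationary equilibria form an independence system, and that shrinking such a set benefits no player. We prove this in one paragraph from the definition of equilibrium, without Bellman–Shapley equations or value iteration. The reason is that shrinking the stopping set removes deviations but leaves the payoffs at the remaining stopping states unchanged. One further telescoping identity yields their characterization of equilibria and their two families of combinatorial valid inequalities.

**Keywords** Stochastic stopping games · Veto players · Independence system · Valid inequalities

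**Mathematics Subject Classification** 91A15 · 60G40 · 90C40 · 90C11

## 1 Introduction

Stochastic games, which go back to Shapley [12], describe players whose rewards depend on a randomly evolving state. A strategy is *pure stationary* if it prescribes one fixed action at each state. A profile of such strategies is an *equilibrium* if, from every initial state, no player gains by deviating alone. A game may have many equilibria, and choosing among them requires some knowledge of their structure.

Dehghanian, Kurt and Schaefer [3] found such a structure in *consensus stopping games*, where each player can veto termination in every period. The outcome of a pure stationary profile is determined by its *stopping set*, the set of states at which everyone agrees to stop. The central theorem of [3, Proposition 4 and Corollary 2] is that the equilibrium stopping sets form an independence system, on which every player's payoff is nondecreasing under inclusion. Their valid inequalities for equilibrium selection rest on this theorem. We give a simpler proof of it.

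### 1.1 Summary of contributions

We work in the model of [3], with finitely many states, at least two players, rewards of either sign, and player-specific discount factors below one.

First, we prove the theorem directly (Proposition 1 and Corollary 1). The proof in [3] has four stages:

1. It quotes the Bellman–Shapley equations.
2. It compares payoffs by value iteration, with a four-case analysis.
3. It derives a local equilibrium criterion.
4. It verifies the criterion for subsets.

Our proof needs none of these. It observes that a deviation from the smaller set is also a deviation from the larger one, and it conditions on the first visit to the smaller set.

Second, we recover the other results of [3, Sect. 5] from one identity (Lemma 1). In particular, the auxiliary profiles and the two cases behind the feasibility cuts of [3] are replaced by one explicit profitable deviation.

We do not revisit the mixed-integer formulation or the branch-and-cut algorithm of [3].

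### 1.2 Outline of the paper

Section 2 discusses earlier work, and Sect. 3 sets up the game. Section 4 states the results, and Sect. 5 concludes. The proofs, which rely on no cited result, are in the Appendix.

## 2 Literature review

Stopping by vote has been studied by Kurano et al. [10], Ferguson [4], and Herings and Predtetchinski [5], among others. The independence property comes from [3], which builds on the dissertation [2]. We know of no proof of it outside that line of work.

The closest work in method is that of Zhou [13], on collective stopping of a continuous-time belief process. Zhou treats a best response as a constrained stopping problem, and ranks nested equilibria by noting that a player can deviate from one to the other. Part (i) of our Proposition 1 is the same argument. Zhou also shows that the union of two equilibrium continuation regions is an equilibrium. Conditioning on a first entrance time is standard in optimal stopping. Huang and Wang [7, Lemma 4.1], for instance, use it to compare nested stopping regions in time-inconsistent problems.

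Our secondary results use ideas from policy iteration [6]. The passage from $A$ to $K_i(A)$ in Sect. 4 is one step of Irle's forward improvement iteration [8]. Christensen et al. [1] analyze that iteration over the class $\mathcal T(A)$ used below, and Miclo and Villeneuve [11] treat continuous time. Lemma 1 is a discrete Dynkin formula, known in Markov decision processes as the performance difference identity [9].

These tools are not new. What we add is the short argument for Proposition 1 (ii), together with the resulting shorter derivation of the inequalities of [3].

## 3 Consensus stopping games

Let $\mathcal N=\{1,\dots,N\}$ be the set of players, with $N\ge2$ as is implicit in [3]. Let $s_0,s_1,\dots$ be a Markov chain on a finite set $\mathscr S$ with transition probabilities $\mathscr P(s'|s)$. In each period the players observe the history, and each either offers to stop or vetoes. If all offer to stop at state $s$, player $i$ receives $u_i(s,1)\in\mathbb R$ and the game ends. Otherwise she receives $u_i(s,0)\in\mathbb R$ and the chain moves on. Her discount factor is $\lambda_i\in[0,1)$.

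A *rule* decides in each period whether the game ends, using the history so far and possibly randomizing. We identify a rule with the resulting terminal period $\tau\in\{0,1,\dots,\infty\}$. Its value to player $i$ from the initial state $s$ is

$$
J_i(s,\tau):=\mathbb E_s\Big[\sum_{t<\tau}\lambda_i^t u_i(s_t,0)+\lambda_i^\tau u_i(s_\tau,1)\Big], \tag{1}
$$

where the last term is zero if $\tau=\infty$.

For $A\subseteq\mathscr S$, let $\mathcal T(A)$ be the set of rules that stop only at states of $A$. The earliest such rule is $\tau_A:=\inf\{t\ge0: s_t\in A\}$. A pure stationary profile with stopping set $A$ ends the game at $\tau_A$, so it pays player $i$

$$
w_i^A(s):=J_i(s,\tau_A).
$$

In particular, $w_i^A(s)=u_i(s,1)$ for $s\in A$.

Suppose that all players other than $i$ offer to stop exactly on $A$. Then player $i$ cannot end the game outside $A$, and she alone decides inside $A$. The rules that she can bring about are therefore precisely those in $\mathcal T(A)$. Thus the *unanimous* profile, in which everyone offers to stop exactly on $A$, is an equilibrium precisely under the following condition.

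**Definition 1** A set $A\subseteq\mathscr S$ is an *equilibrium* if

$$
J_i(s,\tau)\le w_i^A(s)\qquad \forall\, i\in\mathcal N,\ s\in\mathscr S,\ \tau\in\mathcal T(A). \tag{2}
$$

As in [3], nothing is lost by considering only unanimous profiles. In any pure stationary profile with stopping set $A$, the other players offer to stop throughout $A$, so each player can bring about every rule in $\mathcal T(A)$. If that profile is an equilibrium, then (2) holds. Hence the sets in Definition 1 are exactly the stopping sets of pure stationary equilibria.

## 4 Characterizing equilibria and combinatorial valid inequalities

We begin with the main result, which is Proposition 4 of [3].

**Proposition 1** *Let $B$ be an equilibrium and let $A\subseteq B$. Then:*

(i) *$w_i^A(s)\le w_i^B(s)$ for all $s\in\mathscr S$ and $i\in\mathcal N$.*

(ii) *$A$ is an equilibrium.*

An *independence system* is a family of subsets of a ground set that contains the empty set and is closed under taking subsets. The next statement comprises Corollaries 1 and 2 of [3].

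**Corollary 1** *The equilibria form an independence system on $\mathscr S$. In particular, no superset of a non-equilibrium is an equilibrium.*

The remaining results concern the one-step continuation value

$$
F_i(s,\mathbf v):=u_i(s,0)+\lambda_i\sum_{s'\in\mathscr S}\mathscr P(s'|s)\,v(s').
$$

For $A\subseteq\mathscr S$ and $i\in\mathcal N$, let

$$
\begin{aligned}
g_i^A(s)&:=F_i(s,\mathbf w_i^A)-w_i^A(s),\\
C_i(A)&:=\{s\in\mathscr S: u_i(s,1)<F_i(s,\mathbf w_i^A)\},\\
K_i(A)&:=A\setminus C_i(A).
\end{aligned}
$$

In the notation of [3], $C_i=\mathscr S^0_{i,v}\cup\mathscr S^1_{i,v}$ and $K_i=\mathscr S^1_{i,nv}$. Conditioning on the first transition gives $w_i^A(s)=F_i(s,\mathbf w_i^A)$ for $s\notin A$. Since $w_i^A(s)=u_i(s,1)$ for $s\in A$, we have

$$
g_i^A=0\ \text{ outside } A,\qquad g_i^A>0\ \text{ on } A\cap C_i(A),\qquad g_i^A\le0\ \text{ on } K_i(A). \tag{3}
$$

The total gain from a deviation is the expected discounted sum of these one-step gains.

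**Lemma 1** *For all $A\subseteq\mathscr S$, $i\in\mathcal N$, $s\in\mathscr S$ and $\tau\in\mathcal T(A)$,*

$$
J_i(s,\tau)-w_i^A(s)=\mathbb E_s\sum_{t<\tau}\lambda_i^t\,g_i^A(s_t). \tag{4}
$$

The two parts of the next proposition are Proposition 6 and Lemma 1 of [3], respectively.

**Proposition 2** *Let $A$ be any subset of $\mathscr S$.*

(i) *If $i\in\mathcal N$ and $s\in C_i(A)$, then no equilibrium contains $K_i(A)\cup\{s\}$.*

(ii) *$A$ is an equilibrium if and only if $A\cap C_i(A)=\emptyset$ for all $i\in\mathcal N$.*

The criterion in (ii) is the Bellman–Shapley condition for this game. Here it is a consequence, and it plays no part in the proof of Proposition 1.

We now turn to equilibrium selection, the problem of maximizing $\sum_{i,s}c_i(s)w_i^B(s)$ over equilibria $B$. We represent a set of states by its indicator vector $\mathbf x\in\{0,1\}^{\mathscr S}$, and call an equilibrium *maximal* if no other equilibrium contains it. The following are Propositions 7 and 5 of [3].

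**Proposition 3** (i) *For all $A\subseteq\mathscr S$ and $i\in\mathcal N$, every equilibrium satisfies*

$$
\sum_{s\in C_i(A)}x(s)\le|C_i(A)|\sum_{r\in K_i(A)}[1-x(r)]. \tag{5}
$$

(ii) *If all $c_i(s)\ge0$, then some optimal equilibrium is maximal.*

(iii) *If $A$ is an equilibrium, then every maximal equilibrium satisfies*

$$
\sum_{s\in A}[1-x(s)]\le|A|\sum_{s\notin A}x(s). \tag{6}
$$

## 5 Conclusions

The independence property reflects a simple feature of the veto. At a stopping state, a player's equilibrium payoff is her stopping reward, whatever the rest of the stopping set may be. Her alternatives, however, can only shrink when that set shrinks. The proof of Proposition 1 uses finiteness and discounting only to ensure that the expectations in (1) exist. It therefore applies unchanged to discounted games with countably many states and bounded rewards.

## Appendix

**Proof of Proposition 1** Fix a player $i$, and note that $\mathcal T(A)\subseteq\mathcal T(B)$.

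(i) Since $\tau_A\in\mathcal T(B)$, this is (2) for $B$ with $\tau=\tau_A$.

(ii) Let $\tau\in\mathcal T(A)$. The rules $\tau$ and $\tau_A$ collect the same rewards before the first visit to $A$, and in all periods if there is no such visit. Condition on the history up to that visit, which occurs, say, at state $r\in A$ in period $t$. What remains of $\tau$ is a rule $\tau'\in\mathcal T(A)\subseteq\mathcal T(B)$ for the chain started at $r$. Since $B$ is an equilibrium and $r\in B$,

$$
J_i(r,\tau')\le w_i^B(r)=u_i(r,1).
$$

The right-hand side is what $\tau_A$ collects at that moment. Multiplying by $\lambda_i^t$ and averaging over histories gives $J_i(s,\tau)\le J_i(s,\tau_A)$ for every initial state $s$. This is (2) for $A$. □

**Proof of Corollary 1** The empty set is an equilibrium because $\mathcal T(\emptyset)$ contains only the rule that never stops. Closure under subsets is Proposition 1 (ii), and the last assertion is its contrapositive. □

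This completes the proof of the main result. The rest of the Appendix treats the characterization and the inequalities.

**Proof of Lemma 1** Write $v:=w_i^A$. If $\tau<\infty$, then $s_\tau\in A$ and so $u_i(s_\tau,1)=v(s_\tau)$. If $\tau=\infty$, then $\lambda_i^tv(s_t)\to0$. In both cases, by telescoping, the bracket in (1) equals

$$
v(s_0)+\sum_{t\ge0}\mathbf 1_{\{t<\tau\}}\,\lambda_i^t\big[u_i(s_t,0)+\lambda_iv(s_{t+1})-v(s_t)\big].
$$

The series is dominated by a geometric series, so we may take expectations term by term. The event $\{t<\tau\}$ is decided before $s_{t+1}$ is drawn. Given the history up to that point, the expression in square brackets has mean $g_i^A(s_t)$. This gives (4). □

**Proof of Proposition 2** (i) Put $K:=K_i(A)$ and apply (4) to $\tau_K\in\mathcal T(A)$. By (3), $g_i^A\ge0$ outside $K$, so every term of the sum is nonnegative. The term $t=0$ is present because $s\notin K$. Hence

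$$
w_i^K(s)\ge w_i^A(s)+g_i^A(s)=F_i(s,\mathbf w_i^A)>u_i(s,1).
$$

If an equilibrium $B$ contained $K\cup\{s\}$, Proposition 1 (i) would give $w_i^K(s)\le w_i^B(s)=u_i(s,1)$, a contradiction.

(ii) If $s\in A\cap C_i(A)$, then $A$ contains $K_i(A)\cup\{s\}$, so $A$ is not an equilibrium by (i). Conversely, if all these intersections are empty, then $g_i^A\le0$ everywhere for every $i$ by (3), and (4) gives (2). □

**Remark 1** The only deviation used in the proof of Proposition 2 (i) is $\tau_K$, which is pure stationary. Thus a set that admits no profitable pure stationary deviation meets the criterion in Proposition 2 (ii). Restricting Definition 1 to such deviations would therefore give the same equilibria.

**Remark 2** The auxiliary comparisons in [3, Proposition 3] can also be read off from (3) and (4) with $\tau=\tau_D$. If $K_i(A)\subseteq D\subseteq A$, then $g_i^A\ge0$ outside $D$, so $\mathbf w_i^D\ge\mathbf w_i^A$. If $A\cap C_i(A)\subseteq D\subseteq A$, then $g_i^A\le0$ outside $D$, so $\mathbf w_i^D\le\mathbf w_i^A$.

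**Proof of Proposition 3** (i) By Proposition 2 (i), every equilibrium satisfies $x(s)\le\sum_{r\in K_i(A)}[1-x(r)]$ for each $s\in C_i(A)$. Summing over $s$ gives (5).

(ii) The family of equilibria is finite and nonempty, so an optimal equilibrium exists and lies in a maximal one. By Proposition 1 (i), the latter is also optimal.

(iii) Let $B$ be a maximal equilibrium. If $B\not\subseteq A$, the right-hand side of (6) is at least $|A|$, which bounds the left-hand side. If $B\subseteq A$, then $B=A$ by maximality, and both sides vanish. □
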